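# When Do Inertial Steps Accelerate Tseng's Splitting Method? Exact Optimality of Zero Inertia and the Sharp Rate of Double Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertial steps can improve the worst-case rates of Tseng's splitting method and the proximal point algorithm for monotone inclusions. Our lower bounds allow nonnegative inertial factors that vary with time, are unbounded, or are chosen adaptively. We first show that classical inertia gains nothing: among all relaxed inertial proximal point algorithms with a given step size, the one with no inertia and no relaxation is exactly minimax optimal. We then show that the gain from two inertial factors $\alpha_n,\beta_n$ is governed by their difference. Under the restriction $\alpha_n-\beta_n\le\delta$, the best worst-case residual within $N$ iterations has the order $1/\sqrt{N\min\{N,1+\delta\}}$. We also obtain matching bounds for the linear rate under an error bound.

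## 1 Introduction

Throughout, $H$ is a real Hilbert space. We study the monotone inclusion problem
$$\text{find } x^*\in H \text{ with } 0\in(A+B)x^*, \tag{1.1}$$
where $A:H\to H$ is monotone and Lipschitz continuous and $B:H\to2^H$ is maximal monotone. We write $\Omega$ for its set of solutions. Monotone variational inequalities, convex-concave saddle point problems and nonexpansive fixed point problems all take this form.

When $A=0$, the basic method is the proximal point algorithm [17]. For general $A$, Tseng [20] introduced the step
$$y=(I+\lambda B)^{-1}(w-\lambda Aw),\qquad T_\lambda w=y-\lambda(Ay-Aw). \tag{1.2}$$
Alvarez and Attouch [1] proposed to apply the proximal step at the extrapolated point $x_n+\alpha_n(x_n-x_{n-1})$. This device was later combined with relaxation [2] and with Tseng's step [7]. Following Yao, Iyiola and Shehu [22], Wang, Lei, Long and Chen [21] used two extrapolated points:
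$$x_{n+1}=(1-\theta_n)\big(x_n+\beta_n(x_n-x_{n-1})\big)+\theta_nT_{\lambda_n}\big(x_n+\alpha_n(x_n-x_{n-1})\big). \tag{1.3}$$
We call the case $\alpha_n=\beta_n$ *classical inertia*.

The purpose of inertia is speed. However, the rate proved in [21] is $O(1/\sqrt N)$, which Tseng's method already has, while the optimal order for (1.1) is $1/N$ [12, 13, 15, 23]. We ask whether some better choice of parameters in (1.3) closes this gap, and whether the second inertial factor makes a difference. The answers are as follows.

- **Classical inertia does not accelerate.** On a planar rotation, each step with classical inertia contracts the distance to the solution no more than a plain proximal step does. This holds for all nonnegative inertial factors and all real relaxation parameters. Hence the plain proximal point algorithm is exactly minimax optimal in this family (Theorems 3.1 and 3.2). Optimality is lost once $\alpha_n$ may exceed $\beta_n$ by any positive amount (Theorem 3.3).

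- **One lower bound covers all double inertial schedules.** For $\alpha_n,\beta_n\ge0$, $\theta_n\in[0,1]$ and bounded step sizes, the worst-case residual is at least of order $S_N^{-1/2}$ (Theorem 4.1). Here
$$S_N=\sum_{n=1}^Nm_n,\qquad m_n=\min\Big\{n,\ 1+[\alpha_n-\beta_n]_+,\ \frac1{\theta_n}\Big\}, \tag{1.4}$$
with $[t]_+=\max\{t,0\}$ and $1/0=\infty$. In particular, no parameters admitted in [21] improve the order $1/\sqrt N$.

- **The bound is attained.** A family of schedules has worst-case residual of order exactly $S_N^{-1/2}$ (Theorem 5.1). This gives the minimax rate as a function of the gap between the two factors (Corollary 5.1) and a linear counterpart (Theorem 5.2).

The closest earlier results are these. Gu and Yang [10] found the exact worst case of the plain proximal point algorithm, and we use their extremal rotation. Golowich, Pattathil and Daskalakis [9] proved lower bounds of order $1/\sqrt N$ for linear multistep methods with constant coefficients. Poon and Liang [16] observed that inertia can fail on spiral trajectories, and Cortild and Peypouquet [8] tested constant inertial parameters on rotations. Such arguments leave time-varying parameters open, and it is a time-varying schedule that gives Nesterov's rate for convex minimization. The fast rates in [3] use unbounded proximal step sizes. For smooth convex minimization, a lower bound for predetermined heavy-ball schedules is given in [14]. To our knowledge, the lower bounds below are new.

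Section 2 collects preliminary facts. Section 3 treats classical inertia. Section 4 proves the lower bound for double inertia, and Section 5 proves the matching convergence rates. Section 6 applies the results to other methods, and Section 7 concludes.

## 2 Preliminaries

For the step (1.2), put
$$d=w-y,\qquad e=\lambda(Aw-Ay),\qquad u=(d-e)/\lambda .$$
Then $u\in(A+B)y$ and $T_\lambda w=w-\lambda u=y+e$. We call $\|u\|$ the *residual*. If $A$ is $L$-Lipschitz and $\lambda L\le\mu<1$, then $\|e\|\le\mu\|d\|$. In that case $\lambda\|u\|$ is within the factors $1\pm\mu$ of the quantity $\|w-y\|$ used in [21].

**Lemma 2.1** ([4]). *The operator $A+B$ is maximal monotone. Its resolvent $J=(I+\lambda(A+B))^{-1}$ is defined on all of $H$, and both $J$ and $I-J$ are nonexpansive.*

The next lemma is a form of the hybrid proximal extragradient inequality [19].

**Lemma 2.2.** *Let $w,\bar w\in H$ and $\bar d=\bar w-J\bar w$. Then*
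$$\|T_\lambda w-J\bar w\|^2\le\|w-\bar w\|^2+\|e\|^2-\|d-\bar d\|^2 .$$

*Proof.* Let $\xi=\lambda u-\bar d$, so that $T_\lambda w-J\bar w=w-\bar w-\xi$. Monotonicity gives $\langle\xi,y-J\bar w\rangle\ge0$, that is, $\langle\xi,w-\bar w\rangle\ge\langle\xi,d-\bar d\rangle$. Hence
$$\|T_\lambda w-J\bar w\|^2\le\|w-\bar w\|^2-2\langle\xi,d-\bar d\rangle+\|\xi\|^2 .$$
Completing the square and using $\xi-(d-\bar d)=-e$ gives the claim. ∎

**Definition 2.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $Kx=-i\omega x$ with $\omega>0$. A *rotation problem of frequency $\omega$* is (1.1) with $(A,B)=(0,K)$ or $(A,B)=(K,0)$. Its only solution is $0$.

**Lemma 2.3.** *On a rotation problem, let $s=\lambda\omega$. Then $T_\lambda$ is multiplication by $\tau=1+\sigma(i-s)$ for some $\sigma\in(0,s]$, and $|u|\ge\omega|w|/\sqrt{1+s^2}$.*

*Proof.* If $A=0$, then $T_\lambda w=y=w/(1-is)$, so $\sigma=s/(1+s^2)$. If $B=0$, then $y=(1+is)w$ and $T_\lambda w=(1+is-s^2)w$, so $\sigma=s$. In both cases $|u|=\omega|y|$. ∎

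## 3 Optimality of zero inertia

In this section we state the algorithm and find its exact limit under classical inertia. We use the following conditions.

- $(C_1)$ $\Omega\ne\emptyset$, $A$ is monotone and $L$-Lipschitz, and $B$ is maximal monotone.
- $(C_2)$ $\lambda_n=\lambda>0$, and the real numbers $\alpha_n,\beta_n,\theta_n$ satisfy $\alpha_n\ge0$ and $(1-\theta_n)(\beta_n-\alpha_n)\ge0$.

**Algorithm 3.1** (the iteration of [21], started at rest). Take $x_0=x_1\in H$. For $n\ge1$:

*Step 1.* Form
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=x_n+\beta_n(x_n-x_{n-1}),$$
$$y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n).$$

*Step 2.* Set $x_{n+1}=(1-\theta_n)z_n+\theta_n\big(y_n-\lambda_n(Ay_n-Aw_n)\big)$.

We write $d_n,e_n,u_n$ for the vectors of Section 2 at step $n$, and we put $D=\operatorname{dist}(x_1,\Omega)$ and $a_n=(1-\theta_n)\beta_n+\theta_n\alpha_n$. By Lemma 2.3, on a rotation problem the algorithm reads
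$$x_{n+1}-x_n=a_n(x_n-x_{n-1})+\theta_n(\tau_n-1)w_n,\qquad \tau_n=1+\sigma_n(i-s_n). \tag{3.1}$$

**Remark 3.1.** (i) The inequalities in $(C_2)$ say that $a_n\ge\alpha_n\ge0$. They cover classical inertia with arbitrary real $\theta_n$, and also heavy-ball inertia, where $\alpha_n=0$ and $a_n\ge0$.

(ii) Each lower bound below fixes one problem and then holds for all admissible parameter sequences. It therefore covers adaptive rules, randomized rules, and rules that know the problem in advance.

The proof rests on an invariant half-plane.

**Lemma 3.1.** *Let $0<s\le\sqrt3$ and $P=\{h\in\mathbb C:\operatorname{Re}((1-is)h)\ge0\}$. Then $P$ is a convex cone containing $1$ and the line $\mathbb R(i-s)$. For $h,h_1,h_2\in P$ and $t\ge0$:*

*(i) $|1+h|\ge(1+s^2)^{-1/2}$;*

*(ii) $h/(1+th)\in P$;*

*(iii) $1-\dfrac1{(1+h_1)(1+h_2)}\in P$.*

*Proof.* The first assertion follows from $(1-is)(i-s)=i(1+s^2)$. Part (i) follows from $\operatorname{Re}((1-is)(1+h))\ge1$. Part (ii) follows from $h/(1+th)=(h+t|h|^2)/|1+th|^2$.

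For (iii), write $1-is=e^{-i\eta}/\cos\eta$ with $0<\eta\le\pi/3$. Write also $(1-is)(1+h_j)=\rho_je^{-it_j}$, where $|t_j|<\pi/2$ and $\rho_j\cos t_j\ge1$. We must show that
$$\operatorname{Re}\frac{1-is}{(1+h_1)(1+h_2)}=\frac{\cos(3\eta-t_1-t_2)}{\rho_1\rho_2\cos^3\eta}\le1 .$$
We may assume that the numerator is positive. Then there is $t_3\in(-\pi/2,\pi/2)$ with $t_1+t_2+t_3\equiv3\eta\pmod{2\pi}$. The mean $\bar t$ of $t_1,t_2,t_3$ belongs to $\eta+\frac{2\pi}3\mathbb Z$, so $\eta\le|\bar t|<\pi/2$. Since $\log\cos$ is concave,
$$\frac{\cos t_3}{\rho_1\rho_2}\le\cos t_1\cos t_2\cos t_3\le\cos^3\bar t\le\cos^3\eta .$$
This proves (iii). ∎

**Theorem 3.1.** *Assume $(C_2)$. On a rotation problem with $\lambda\omega\le\sqrt3$, Algorithm 3.1 satisfies*
$$|w_{n+1}|\ge\frac{|w_n|}{\sqrt{1+\lambda^2\omega^2}}\qquad\text{for all } n\ge1 .$$

*Proof.* We may assume $x_1\ne0$. Take $s=\lambda\omega$ in Lemma 3.1. We prove by induction that $x_n\neq0$ and $r_n:=(x_n-x_{n-1})/x_n\in P$. This holds for $n=1$ because $r_1=0$.

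Suppose it holds for $n$. Then $w_n=(1+\alpha_nr_n)x_n\ne0$ by Lemma 3.1(i). For $t\ge1$, (3.1) gives
$$x_n+t(x_{n+1}-x_n)=(1+h(t))\,w_n, \tag{3.2}$$
where
$$h(t)=(ta_n-\alpha_n)\frac{r_n}{1+\alpha_nr_n}+t\theta_n\sigma_n(i-s).$$
Since $ta_n-\alpha_n\ge0$, Lemma 3.1(ii) shows that $h(t)\in P$.

Taking $t=1$ gives $x_{n+1}=(1+h(1))(1+\alpha_nr_n)x_n\ne0$. By Lemma 3.1(iii), $r_{n+1}=1-x_n/x_{n+1}\in P$, which completes the induction.

For $t=1+\alpha_{n+1}$, the left side of (3.2) equals $w_{n+1}$. The theorem now follows from Lemma 3.1(i). ∎

Equality holds without inertia: take $\theta_n=1$ if $A=0$, and $\theta_n=1/(1+\lambda^2\omega^2)$ if $B=0$.

Now fix $N\ge2$ and put
$$\rho=1-\frac1N,\qquad c=\frac1{N-1},\qquad R_N=\Big(\frac{\rho^{N-1}}N\Big)^{1/2}.$$
Gu and Yang [10] proved that $R_N$ is the exact worst-case constant of the plain proximal point algorithm. We need a version of their upper estimate that allows a perturbation.

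**Lemma 3.2.** *Let $A=0$, $\lambda=1$ and $0\in\Omega$. For $w\in H$, write $y=Jw$ and $u=w-y$, and define*
$$\Phi_k(w)=\|w\|^2+(k-1)\big(\|u\|^2-c\|y\|^2\big).$$
*Then $\Phi_N(w)\ge N\|u\|^2$. Moreover, for $k\ge1$ and $\xi\in H$,*
$$\Phi_{k+1}(y+\xi)\le\rho\,\Phi_k(w)-\frac{2(N-1-k)}N\langle u,y\rangle+2\langle\xi,y\rangle+(k+1)\|\xi\|^2 . \tag{3.3}$$

*Proof.* Let $g=\langle u,y\rangle\ge0$ and $h=\|u\|^2-c\|y\|^2$. Expanding $\|w\|^2$ gives $\Phi_N(w)=N\|u\|^2+2g$, which proves the first claim.

Let $y',u',h'$ be the corresponding quantities at $y+\xi$, and put $v=y-y'=u'-\xi$. Monotonicity gives $\langle u'-u,v\rangle\le0$. Hence $\|u'\|^2\le2\langle u,v\rangle-\|v\|^2+\|\xi\|^2$. Using $\rho(1+c)=1$ and $\rho c=1/N$, we get
$$
\begin{aligned}
h'&\le\|\xi\|^2-c\|y\|^2+2\langle u+cy,v\rangle-(1+c)\|v\|^2\\
&\le\|\xi\|^2-c\|y\|^2+\rho\|u+cy\|^2\\
&=\|\xi\|^2+\rho h+2g/N .
\end{aligned}
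$$
Also $\|y\|^2=\rho(\|w\|^2-2g-h)$. Substituting both relations into $\Phi_{k+1}(y+\xi)=\|y+\xi\|^2+kh'$ gives (3.3). ∎

**Theorem 3.2.** *Let $N\ge2$ and $\lambda>0$.*

*(i) On either rotation problem of frequency $1/(\lambda\sqrt{N-1})$, every run of Algorithm 3.1 under $(C_2)$ satisfies $\min_{n\le N}\|u_n\|\ge R_ND/\lambda$.*

*(ii) On every problem satisfying $(C_1)$ with $A=0$, the choice $\alpha_n=\beta_n=0$, $\theta_n=1$, $\lambda_n=\lambda$ gives $\|u_N\|\le R_ND/\lambda$* [10].

*Thus the plain proximal point algorithm is exactly minimax optimal among all relaxed inertial proximal point algorithms satisfying $(C_2)$, for both the last and the best iterate.*

*Proof.* (i) Let $s^2=1/(N-1)$. By Lemma 2.3 and Theorem 3.1, for $n\le N$,
$$\lambda\|u_n\|\ge s(1+s^2)^{-n/2}D\ge s(1+s^2)^{-N/2}D=R_ND .$$

(ii) After translation and scaling we may assume $\lambda=1$, $0\in\Omega$ and $\|x_1\|=D=1$. Lemma 3.2 with $\xi=0$ gives $N\|u_N\|^2\le\Phi_N(w_N)\le\rho^{N-1}$. ∎

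The next result shows that $(C_2)$ cannot be relaxed to allow any positive gap.

**Theorem 3.3.** *Let $N\ge4$ and $\delta>0$. There are a constant $R<R_N$ and parameters with $\lambda_n=\lambda$, $\beta_n=0$, $0\le\alpha_n\le\delta$ and $0<\theta_n\le1$ such that $\|u_N\|\le RD/\lambda$ on every problem satisfying $(C_1)$ with $A=0$.*

*Proof.* Normalize as in the previous proof. Let $t=\delta/(1+\delta)$ and $\gamma=tR_N^2/48$. Choose
$$\theta_1=\theta_2=1-t,\qquad\alpha_2=\delta,\qquad\alpha_3=\frac{t-\gamma}{1-t},$$
and let all other $\theta_n$ equal $1$ and all other $\alpha_n$ equal $0$. Direct substitution gives $x_2=y_1+tu_1$, $w_2=y_1$, and
$$w_3=y_2+\xi\quad\text{with }\xi=\gamma(u_2+tu_1),\qquad w_{n+1}=y_n\quad(n\ge3).$$

Let $g_n=\langle u_n,y_n\rangle\ge0$. Monotonicity gives $\langle u_1,u_2\rangle\ge\|u_2\|^2$. In the same way, no plain proximal step increases the residual. Hence $\|u_2\|\le\|u_1\|\le1$, $\|\xi\|\le2\gamma$, and
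$$\langle\xi,y_2\rangle\le\gamma\big(g_2+tg_1-t\|u_2\|^2\big).$$
Apply (3.3) for $k=1$ and $k=2$. Since $N\ge4$ and $\gamma\le1/4$, the total coefficients of $g_1$ and $g_2$ are nonpositive. The remaining steps are unperturbed, so
$$N\|u_N\|^2\le\rho^{N-3}\Phi_3(w_3)\le\rho^{N-3}\big(\rho^2-2\gamma t\|u_2\|^2+12\gamma^2\big).$$

If $\|u_2\|\ge R_N/2$, this gives $\|u_N\|^2\le R_N^2-12\gamma^2\rho^{N-3}/N$. Otherwise,
$$\|u_N\|\le\|u_3\|\le\|(I-J)y_2\|+\|\xi\|\le\|u_2\|+2\gamma\le\tfrac34R_N .$$
Both bounds are independent of the problem. ∎

**Remark 3.2.** (i) For general $A$ with $\lambda L\le\mu<1$, Lemma 2.2 with $\bar w\in\Omega$ shows that Tseng's method without inertia satisfies $\min_{n\le N}\lambda^2\|u_n\|^2\le\frac{1+\mu}{1-\mu}D^2/N$. Since $R_N^2\ge1/(3N)$, classical inertia can improve this bound by at most a constant factor.

(ii) Suppose that $\operatorname{dist}(y,\Omega)\le\|u\|/\omega$ whenever $u\in By$. Then the proximal point algorithm contracts the distance to $\Omega$ by the factor $(1+\lambda^2\omega^2)^{-1/2}$, as in [17]. For $\lambda\omega\le\sqrt3$, Theorem 3.1 shows that classical inertia cannot improve this factor either.

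## 4 Lower bounds for double inertial steps

We now allow any relation between the two inertial factors, as well as variable step sizes.

- $(C_3)$ $\alpha_n\ge0$, $\beta_n\ge0$, $0\le\theta_n\le1$ and $0<\lambda_n\le\Lambda$.

The self-adaptive step sizes of [21] are bounded by a constant fixed in advance [21, Lemma 3.1], so they are covered.

When $\alpha_n>\beta_n$, the direction of motion can turn further toward the solution, and the half-plane of Section 3 is no longer invariant. The next lemma bounds the total effect of these turns. Recall $m_n$ and $S_n$ from (1.4), and put $S_0=0$.

**Lemma 4.1.** *Let $x_0=x_1\ne0$, and let (3.1) hold with $\alpha_n,\beta_n\ge0$, $\theta_n\in[0,1]$ and $\sigma_n,s_n\in[0,\varepsilon]$. Let $N\ge1$, and assume that*
$$\varepsilon^2S_N\le10^{-4}\qquad\text{or}\qquad\varepsilon\max_{n\le N}m_n\le\tfrac1{250}. \tag{4.1}$$
*Then $|w_{n+1}|\ge\exp(-1000\,\varepsilon^2S_n)\,|x_1|$ for $0\le n\le N$.*

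*Proof.* Either hypothesis gives $\varepsilon\le1/100$. For $0\le\varphi<\pi/2$, consider the convex cone
$$\Sigma(\varphi)=\{re^{it}:r\ge0,\ 0\le t\le\pi/2+\varphi\}.$$
For $h$ in one of these cones, let $\varphi(h)$ be the least $\varphi\ge0$ with $h\in\Sigma(\varphi)$. Then
$$\min_{t\ge0}|1+th|=\cos\varphi(h). \tag{4.2}$$

Put $r_k=(x_k-x_{k-1})/x_k$ and $q_k=(x_{k+1}-x_k)/x_k$. With $c_k=(1-\theta_k)\beta_k+\theta_k\alpha_k\tau_k$, the recursion (3.1) has the two forms
$$q_k=c_kr_k+\theta_k(\tau_k-1), \tag{4.3}$$
$$q_k=a_kr_k+\theta_k(\tau_k-1)(1+\alpha_kr_k). \tag{4.4}$$
We have $\tau_k-1\in\Sigma(\varepsilon)$, $|\tau_k-1|\le2\varepsilon$ and $\operatorname{Re}c_k\ge(1-\varepsilon^2)a_k$. If $c_k\ne0$, then $0\le\arg c_k\le2\varepsilon$.

We show by induction that $x_k\ne0$ and $r_k\in\Sigma(1/2)$ for $k\le N+1$. This holds for $k=1$. Fix $n\le N$ and assume it for all $k\le n$.

*Step 1: the angles.* For $k\le n$, let $\varphi_k=\varphi(r_k)$. By (4.3), $\psi_k=\varphi(q_k)$ is defined and
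$$\psi_k\le\varphi_k+2\varepsilon<1. \tag{4.5}$$
In particular $x_{k+1}=(1+q_k)x_k\ne0$. Let $\nu_k=\arg(1+q_k)$, which lies between $0$ and $\arg q_k$ when $q_k\neq0$. Since $r_{k+1}=q_k/(1+q_k)$, the angle $\varphi_{k+1}=\varphi(r_{k+1})$ is defined and
$$\varphi_{k+1}=[\psi_k-\nu_k]_+ . \tag{4.6}$$
As $\varphi_1=0$, it also follows that $\psi_k\le2\varepsilon k$.

*Step 2: three alternatives.* We claim that if $\psi_k>\varphi_k$, then one of the following holds:

(a) $\psi_k\le125\,\varepsilon m_k$;

(b) $k\ge2$ and $\psi_{k-1}\ge\varphi_k+12\varepsilon$;

(c) $\psi_k\ge\varphi_{k+1}+12\varepsilon$.

Suppose that (b) and (c) fail. Since $m_k\ge1$, we may assume $\psi_k>14\varepsilon$. Then $\varphi_k>0$, so $k\ge2$, and also $\varphi_{k+1}>0$. By (4.6), $\psi_j>0$ and $\nu_j<12\varepsilon$ for $j\in\{k-1,k\}$. For these $j$,
$$|q_j|\cos\psi_j=\operatorname{Im}q_j=|1+q_j|\sin\nu_j,$$
and therefore $|r_{j+1}|=\sin\nu_j/\cos\psi_j\le24\varepsilon$.

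It follows that $|q_k|=|r_{k+1}|/|1-r_{k+1}|\le32\varepsilon$. Then (4.3) gives $a_k|r_k|\le35\varepsilon$. Since $\alpha_k\le a_k+[\alpha_k-\beta_k]_+$ and $\theta_k\alpha_k\le a_k$, we obtain
$$\alpha_k|r_k|\le35\,\varepsilon\min\{1+[\alpha_k-\beta_k]_+,\ 1/\theta_k\}. \tag{4.7}$$

Let $\chi=\arg(1+\alpha_kr_k)$, so that $0\le\chi\le\pi\alpha_k|r_k|$. If $\varepsilon+\chi<\psi_k$, then both terms in (4.4) lie in $\Sigma(\max\{\varphi_k,\varepsilon+\chi\})$, which contradicts the minimality of $\psi_k$. Hence $\psi_k\le\varepsilon+\chi$. Together with (4.7) and $\psi_k\le2\varepsilon k$, this gives (a).

*Step 3: summation.* Define
$$G_k=[\psi_k^2-\varphi_k^2]_+,\qquad F_k=\psi_k^2-\varphi_{k+1}^2\ge0,\qquad F_0=0 .$$
By (4.5), $G_k\le4\varepsilon\psi_k$. Suppose $G_k>0$, so that Step 2 applies.

- In case (a), $G_k\le500\varepsilon^2m_k$.
- In case (b), $F_{k-1}\ge12\varepsilon(2\varphi_k+12\varepsilon)\ge24\varepsilon\psi_k\ge6G_k$.
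- In case (c), $F_k\ge12\varepsilon\psi_k\ge3G_k$.

Thus, for every $k\le n$,
$$G_k\le500\,\varepsilon^2m_k+\tfrac16F_{k-1}+\tfrac13F_k .$$
Telescoping gives
$$\varphi_{n+1}^2+\sum_{k\le n}F_k=\sum_{k\le n}(\psi_k^2-\varphi_k^2)\le\sum_{k\le n}G_k .$$
Combining the last two displays, we find
$$\varphi_{n+1}^2\le\sum_{k\le n}G_k\le1000\,\varepsilon^2S_n . \tag{4.8}$$

*Step 4: closing the induction.* Under the first hypothesis in (4.1), (4.8) gives $\varphi_{n+1}<1/2$.

Assume the second hypothesis. If $\psi_n\le\varphi_n$ or (c) holds, then $\varphi_{n+1}\le\varphi_n$. If (a) holds, then $\varphi_{n+1}\le\psi_n\le1/2$. If (b) holds, then
$$\varphi_{n+1}\le\varphi_n+2\varepsilon\le\psi_{n-1}-10\varepsilon\le\varphi_{n-1}.$$
In every case $r_{n+1}\in\Sigma(1/2)$. Hence (4.8) holds for all $n\le N$.

*Step 5: the distance to the solution.* By (4.2), $\ell_k=|x_k|\cos\varphi_k$ is the distance from $0$ to the half-line $\{x_k(1+tr_k):t\ge0\}$. This half-line contains $w_k$, so $|w_k|\ge\ell_k$.

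The half-line with index $k+1$ is contained in $\{x_k(1+tq_k):t\ge0\}$. Using $\tan t\le2t$ on $[0,1]$, we get
$$\ell_{k+1}\ge|x_k|\cos\psi_k=\ell_k\frac{\cos\psi_k}{\cos\varphi_k}\ge\ell_k\exp(-G_k).$$
Since $\ell_1=|x_1|$, the lemma follows from (4.8). ∎

**Theorem 4.1.** *Let $S\ge1$ and $\Lambda>0$, and consider either rotation problem of frequency $1/(100\Lambda\sqrt S)$. Every run of Algorithm 3.1 under $(C_3)$ satisfies*
$$\|u_n\|\ge\frac{D}{120\,\Lambda\sqrt S}\qquad\text{for all } n \text{ with } S_n\le S .$$

*Proof.* We may assume $D>0$. Apply Lemma 4.1 with $N=n$ and $\varepsilon=1/(100\sqrt S)$ to get $|w_n|\ge\exp(-1/10)D$. Lemma 2.3 then gives $\|u_n\|\ge0.9\,\omega D$. ∎

At the cost of a logarithm, one problem works for all schedules and all $n$.

**Corollary 4.1.** *For every $\Lambda>0$ there are a bounded skew linear problem on $\ell^2$ and a starting point such that every run of Algorithm 3.1 under $(C_3)$ satisfies*
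$$\|u_n\|\ge\frac1{240\,\Lambda\sqrt{S_n}\,(1+\ln S_n)}\qquad\text{for all } n\ge1 .$$

*Proof.* Take the direct sum of the rotation problems with $B=0$ and frequencies $2^{-j}/(100\Lambda)$, $j\ge1$. Start at $x_1=(1/j)_{j\ge1}$. Each coordinate follows Algorithm 3.1 with the same parameters.

Given $n$, let $j\ge1$ be the least integer with $4^j\ge S_n$. Then $2^j\le2\sqrt{S_n}$ and $j\le1+\ln S_n$. Apply Theorem 4.1 with $S=4^j$ to coordinate $j$. ∎

**Remark 4.1.** If $\alpha_n-\beta_n$ is bounded above, or if $\theta_n$ is bounded away from zero, then $S_N=O(N)$. Both restrictions are imposed in [21], and either one alone excludes acceleration. So the order $1/\sqrt N$ in [21, Theorem 3.2] is sharp for every choice of parameters allowed there. A worst-case rate $O(1/N)$ requires the average of $[\alpha_n-\beta_n]_+$ over $n\le N$ to be at least of order $N$.

## 5 Matching convergence rates

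In this section we show that Theorem 4.1 is sharp. We use the following condition.

- $(C_4)$ $\lambda_n=\lambda$ with $\lambda L\le\mu<1$, $\beta_n=0$ and $\theta_n=1/(2+\alpha_{n+1})$, where $\alpha_1=0$, $\alpha_n\ge0$ and $|\alpha_{n+1}-\alpha_n|\le1/3$.

The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\mu$. Put $t_n=1/\theta_n\ge2$, $v_n=T_\lambda w_n$ and $g_n=v_n-x_n$. Under $(C_4)$ the algorithm takes the symmetric form
$$x_{n+1}=(1-\theta_n)x_n+\theta_nv_n,\qquad w_{n+1}=\theta_nx_n+(1-\theta_n)v_n . \tag{5.1}$$

**Remark 5.1.** The second equation in (5.1) is a Halpern step [11] with the moving anchor $x_n$. If $A=0$ and $\alpha_n$ grows linearly, eliminating $x_n$ gives a fast Krasnosel'skiĭ–Mann iteration of the type studied in [5, 6]. Those analyses need a nonexpansive map, and $T_\lambda$ need not be one. We therefore compare (5.1) with an iteration that uses the exact resolvent. We estimate its successive differences in the manner of [18].

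**Lemma 5.1.** *Assume $(C_1)$ and $(C_4)$. Let $x^*\in\Omega$ and $E_n=\|x_n-x^*\|^2+\|w_n-x^*\|^2$. For every $k\ge1$,*
$$\sum_{n\ge k}\big((1-\mu^2)\|d_n\|^2+\theta_n\|g_n\|^2\big)\le E_k, \tag{5.2}$$
$$\sum_{n\ge k}t_n\|d_n\|^2\lesssim E_k+t_k^2\|d_k\|^2 . \tag{5.3}$$

*Proof.* By (5.1),
$$E_{n+1}=\|x_n-x^*\|^2+\|v_n-x^*\|^2-2\theta_n(1-\theta_n)\|g_n\|^2 .$$
Apply Lemma 2.2 with $\bar w=x^*$, use $\theta_n\le1/2$, and sum. This gives (5.2).

For $n\ge k$, define a comparison sequence by
$$\bar w_k=w_k,\qquad\bar w_{n+1}=\theta_nx_n+(1-\theta_n)J\bar w_n .$$
Put $\bar d_n=\bar w_n-J\bar w_n$, $\bar g_n=J\bar w_n-x_n$ and $b_n=\|v_n-J\bar w_n\|^2$. Since $\|w_{n+1}-\bar w_{n+1}\|^2=(1-\theta_n)^2b_n$, Lemma 2.2 yields
$$b_n+\|d_n-\bar d_n\|^2\le(1-\theta_{n-1})b_{n-1}+\mu^2\|d_n\|^2, \tag{5.4}$$
where the first term on the right is absent for $n=k$.

Summing (5.4) and using (5.2) gives $\sum_{n\ge k}\theta_nb_n\lesssim E_k$. Let $h_n=\|g_n\|+\|\bar g_n\|$. Since $h_n\le2\|g_n\|+\sqrt{b_n}$,
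$$\sum_{n\ge k}\theta_nh_n^2\lesssim E_k . \tag{5.5}$$

Next multiply (5.4) by $t_n$. Since $t_n(1-\theta_{n-1})\le t_{n-1}$, summing up to any $M$ gives
$$\sum_{n=k}^Mt_n\|d_n-\bar d_n\|^2\le\mu^2\sum_{n=k}^Mt_n\|d_n\|^2 .$$
The triangle inequality in the weighted $\ell^2$ norm then gives
$$(1-\mu)^2\sum_{n\ge k}t_n\|d_n\|^2\le\sum_{n\ge k}t_n\|\bar d_n\|^2 . \tag{5.6}$$

It remains to bound the right side. Let $f_n=\|\bar w_{n+1}-\bar w_n\|=\|\bar d_n+\theta_n\bar g_n\|$. We have
$$\bar w_{n+2}-\bar w_{n+1}=(1-\theta_{n+1})(J\bar w_{n+1}-J\bar w_n)+\theta_{n+1}\theta_ng_n+(\theta_n-\theta_{n+1})\bar g_n$$
and $|\theta_n-\theta_{n+1}|\le\theta_n\theta_{n+1}$. Hence $f_{n+1}\le(1-\theta_{n+1})f_n+\theta_{n+1}\theta_nh_n$. By convexity of the square and $t_{n+1}\le t_n+1/3$,
$$t_{n+1}^2f_{n+1}^2\le t_{n+1}(t_{n+1}-1)f_n^2+t_{n+1}\theta_n^2h_n^2\le\Big(t_n^2-\frac{t_n}3\Big)f_n^2+2\theta_nh_n^2 .$$
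Sum this inequality, and use $\|\bar d_n\|\le f_n+\theta_nh_n$ and (5.5). We obtain
$$\sum_{n\ge k}t_n\|\bar d_n\|^2\lesssim t_k^2f_k^2+E_k .$$

Finally, (5.4) at $n=k$ gives $\|\bar d_k\|\le2\|d_k\|$, and nonexpansiveness of $J$ gives $\|\bar g_k\|\le\sqrt{2E_k}$. Thus $t_kf_k\le2t_k\|d_k\|+\sqrt{2E_k}$, and (5.3) follows from (5.6). ∎

**Theorem 5.1.** *Assume $(C_1)$ and $(C_4)$. Then $m_n=1+\alpha_n$ and $\sum_{n\ge1}m_n\|u_n\|^2\lesssim D^2/\lambda^2$. In particular,*
$$\min_{n\le N}\|u_n\|\lesssim\frac D{\lambda\sqrt{S_N}}\qquad\text{for all } N\ge1 .$$
*For every schedule satisfying $(C_4)$ and every $N$, this bound is sharp up to a factor depending only on $\mu$.*

*Proof.* Condition $(C_4)$ gives $1+\alpha_n\le n$ and $1+\alpha_n\le t_n$, so $m_n=1+\alpha_n\le t_n$.

Let $x^*$ be the solution nearest to $x_1$. Then $E_1=2D^2$, $t_1\le7/3$, and $\|d_1\|^2\lesssim D^2$ by (5.2). Since $\lambda\|u_n\|\le2\|d_n\|$, the estimate follows from (5.3) with $k=1$. Sharpness is Theorem 4.1 with $S=S_N$ and $\Lambda=\lambda$. ∎

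Fix $\lambda$ and $L$ with $\lambda L\le\mu<1$. For $\delta\ge0$, define
$$\mathcal R_N(\delta)=\inf\ \sup\ \frac\lambda D\min_{n\le N}\|u_n\| .$$
The supremum is over all problems satisfying $(C_1)$ and all starting points outside $\Omega$. The infimum is over all parameter rules, adaptive or not, that satisfy $(C_3)$, $\lambda_n=\lambda$ and $\alpha_n-\beta_n\le\delta$.

**Corollary 5.1.** *For all $N\ge1$ and $\delta\ge0$,*
$$\frac1{120\sqrt{N\min\{N,1+\delta\}}}\le\mathcal R_N(\delta)\lesssim\frac1{\sqrt{N\min\{N,1+\delta\}}}.$$

*Proof.* Let $S=N\min\{N,1+\delta\}$. Every admissible rule has $S_N\le S$, so Theorem 4.1 gives the lower bound.

For the upper bound, use $(C_4)$ with
$$\alpha_n=\min\{(n-1)/3,\ \delta\}. \tag{5.7}$$
Then $m_n\ge\frac13\min\{n,1+\delta\}$, so $S_N\ge S/6$. Apply Theorem 5.1. ∎

We turn to linear convergence under the error bound
$$\operatorname{dist}(y,\Omega)\le\kappa\lambda\|u\|\qquad\text{whenever }u\in(A+B)y. \tag{5.8}$$

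**Theorem 5.2.** *Let $\delta\ge0$ and $\kappa\ge250(1+\delta)$.*

*(i) There is a problem satisfying $(C_1)$ and (5.8) on which every run under $(C_3)$ with $\Lambda=\lambda$ and $\alpha_n-\beta_n\le\delta$ satisfies*
$$\operatorname{dist}(w_{n+1},\Omega)\ge D\exp\big(-1000(1+\delta)n/\kappa^2\big)\qquad\text{for all } n .$$

*(ii) There is $c_\mu>0$, depending only on $\mu$, such that $(C_1)$, $(C_4)$, (5.7) and (5.8) imply*
$$\limsup_{n\to\infty}\operatorname{dist}(w_n,\Omega)^{1/n}\le\exp\big(-c_\mu(1+\delta)/\kappa^2\big).$$

*Proof.* (i) Take the rotation problem with $A=0$ and frequency $1/(\kappa\lambda)$. Apply Lemma 4.1 with $\varepsilon=1/\kappa$, using the second hypothesis in (4.1).

(ii) For $n\ge3\delta$ we have $t_n=t:=2+\delta\le\kappa$. Let $V_n=\inf_{x^*\in\Omega}E_n+t^2\|d_n\|^2$.

By (5.8), $\operatorname{dist}(y_n,\Omega)\le2\kappa\|d_n\|$. Since $w_n=y_n+d_n$ and $x_n=y_n+e_n-g_n$, we get $V_n\lesssim\kappa^2\|d_n\|^2+\|g_n\|^2$. For $k\ge3\delta+1$, Lemma 5.1 therefore gives
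$$\sum_{n\ge k}V_n\le QV_k,\qquad Q=C\kappa^2/t,$$
where $C\ge1$ depends only on $\mu$. Hence the tail sum on the left shrinks by at least the factor $1-1/Q$ when $k$ increases by one. The claim follows because $\operatorname{dist}(w_n,\Omega)^2\le V_n$. ∎

## 6 Examples

Theorem 3.1 and Lemma 4.1 use only the recursion (3.1). They therefore apply to several other inertial methods.

**Example 6.1** (extragradient methods). The rotation problem with $B=0$ is the saddle point problem for the function $\omega\xi_1\xi_2$ on $\mathbb R^2$. On this problem Tseng's step coincides with the extragradient and subgradient extragradient steps. Theorems 3.1, 3.2(i) and 4.1 hold unchanged for their inertial versions. In particular, Theorem 4.1 applies to the double inertial method of [22].

**Example 6.2** (Krasnosel'skiĭ–Mann iterations). For a nonexpansive map $U:H\to H$, the map $(I+U)/2$ is the resolvent of a maximal monotone operator [4]. Thus $x_{n+1}=(1-\theta_n)w_n+\theta_nUw_n$ is Algorithm 3.1 with $A=0$, classical inertia and relaxation $2\theta_n$. By Theorem 3.2, among all $\alpha_n\ge0$ and $\theta_n\in\mathbb R$, the worst-case value of $\|w_N-Uw_N\|$ is minimized by $\alpha_n=0$ and $\theta_n=1/2$. The minimum is $2R_ND$.

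**Example 6.3** (Douglas–Rachford splitting). For two lines through the origin of $\mathbb C$ at angle $\eta$, the Douglas–Rachford operator is multiplication by $(1+e^{2i\eta})/2=1/(1-i\tan\eta)$. If $0<\eta\le\pi/3$, Theorem 3.1 shows that no schedule of classical inertia and relaxation brings any $w_n$ closer to the intersection than the plain method does. This extends the observation of [16] to all such schedules.

## 7 Conclusions

We have determined what the inertial steps in (1.3) can achieve in the worst case for monotone inclusions.

(i) Classical inertia cannot improve the proximal point algorithm, even by a constant factor. It cannot improve the order of Tseng's method.

(ii) Any positive gap $\alpha_n-\beta_n$ permits a strict improvement of the proximal point algorithm. For Tseng's method, a gap $\delta\le N$ reduces the best worst-case residual by a factor of order $\sqrt{1+\delta}$, and no more.

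(iii) A better order than $1/\sqrt N$ requires both unbounded gaps and relaxation parameters that come arbitrarily close to zero. The usual convergence conditions exclude both.

The lower bounds assume nonnegative inertial factors and bounded step sizes. They concern general monotone operators, so they do not conflict with gains on special classes such as convex minimization. The exact minimax constant is identified only for $A=0$ under $(C_2)$. Elsewhere the upper bounds use a constant step size and match the lower bounds up to factors depending on $\mu$.
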